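\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\def\<{\langle}
\def\>{\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\mmse}{\mathsf{mmse}}
\newcommand{\normal}{\mathsf{N}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
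\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator*{\pliminf}{p-liminf}

\title{Statistically Optimal Quantum Query Algorithms:\\ A Proof via Analytic Continuation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of $\theta\in\R^n$ from the matrix $X=\theta\theta^{\sT}/n+W$, where $W$ is Gaussian noise. Montanari and Wu \cite{MW22} proved that, for fixed $t$, no Lipschitz first order method with $t$ iterations has smaller error than $t$ iterations of Bayes approximate message passing (AMP).

We prove the same bound for every quantum algorithm that makes $t$ rounds of linear queries to $X$ in superposition, using $o(n^2)$ query qubits in total. We also treat an unbounded number of rounds: with the same budget, and subexponential precision, no algorithm passes the first stable fixed point of state evolution. Passing it therefore takes at least order $n/\log n$ quantum matrix-vector products, or order $n^2/\log n$ quantum queries to the entries of $X$. Both bounds are optimal up to the logarithm. The proof controls the record that the queries leave in the noise, and then continues the state of the algorithm analytically in the signal strength.
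\end{abstract}

\section{Introduction}

This note concerns rank-one matrix estimation. The data are $X=\theta\theta^{\sT}/n+W$, where $W$ is a symmetric Gaussian matrix and the coordinates of $\theta\in\R^n$ are drawn independently from a known prior.

A general first order method (GFOM) alternates multiplications by $X$ with nonlinearities that do not depend on $X$. Celentano, Montanari and Wu \cite{CMW20} showed that Bayes AMP is the best GFOM for each fixed number of iterations. Montanari and Wu \cite[Theorem 1]{MW22} gave a proof by orthogonalization, which also covers non-separable Lipschitz nonlinearities. For sparse priors, the error of Bayes AMP can remain strictly above the Bayes error \cite{LM19}. A GFOM, however, is classical and Lipschitz, and it makes a bounded number of products. This leads to the following question:
\begin{quote}
\begin{center}
\emph{Can an algorithm that queries $X$ in superposition beat Bayes AMP\\ without reading the whole matrix?}
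\end{center}
\end{quote}
We show that it cannot. Theorem \ref{thm:main} strengthens the Gaussian case of \cite[Theorem 1]{MW22} in three ways.
\begin{itemize}
\item The bound after $t$ iterations holds, unchanged, for quantum algorithms with $t$ rounds of linear queries and $o(n^2)$ query qubits. One round can contain $o(n/\log n)$ matrix-vector products, and the computation between rounds is arbitrary.
\item The number of rounds may grow with $n$. The bound is then the error at the first stable fixed point of state evolution. It applies to $o(n/\log n)$ adaptive quantum matrix-vector products, to $o(n^2/\log n)$ quantum entry queries, and to the quantum approximate optimization algorithm (QAOA) at depth $o(n)$.
\item The prior needs only a finite second moment.
\end{itemize}

The closest earlier results concern other classes of algorithms, or other problems. Simchowitz, El Alaoui and Recht \cite{SER18} proved logarithmic lower bounds on the number of classical products needed to find the top eigenvector of a spiked matrix. Bayes AMP is optimal among polynomial estimators of constant degree \cite{MWe25}, of degree $o(n^{1/60})$ \cite{Li26} and, at a stable fixed point, of degree $o(n)$ \cite{FJSW26}. Degree does not control the algorithms considered here. Degree $O(n)$ already approaches the Bayes error \cite{FJSW26}, while the phase $e^{\ii\<x,Xx\>}$ of a single query $x\in\{\pm1\}^n$ has Hermite degree of order $n$. Quantum matrix-vector queries were studied in \cite{CHL21}. Lower bounds over the reals were obtained in \cite{Chi26,ACF26}, for problems of linear algebra and convex optimization. Zhou, Basso and Mei \cite{ZBM24} analyzed QAOA at constant depth on spiked tensors. None of these works determines the error that quantum queries can achieve in the present model.

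The proof has four steps.
\begin{enumerate}
\item[$(I)$] \emph{Reduction.} We write $X$ as a function of a scalar Gaussian channel and of independent noise, plus a spike that is nearly centered. This step uses the conditioning technique of \cite{Bol14,BM11} and the orthogonalization of \cite{MW22}.
\item[$(II)$] \emph{The record.} We hold a small part of the noise in superposition and measure its Fourier transform, an idea borrowed from Zhandry's compressed oracle \cite{Zha19}. After a change of phase, the outcome is close to a Gaussian matrix, whatever the precision of the queries.
\item[$(III)$] \emph{Bounded number of rounds.} The record bounds the sensitivity of the algorithm to each coordinate of $\theta$, in the spirit of the Fisher information bounds of \cite{BHO20}. It can be sampled with one round fewer, which gives an induction.
\item[$(IV)$] \emph{Unbounded number of rounds.} We expand the state of the algorithm in the signal strength, after the change of variable used in Barvinok's interpolation method \cite{Bar16}. The record and a quantitative form of Pringsheim's theorem bound the first $cn$ coefficients. A hybrid argument in continuous time \cite{BBBV97,FG98} then shows that these coefficients determine the state.
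\end{enumerate}

Section \ref{sec:setting} defines the algorithms and states the theorem, and Section \ref{sec:proof} proves it. Two lemmas that do not involve algorithms are proved in the appendices.

\section{Symmetric rank-one matrix estimation}\label{sec:setting}

Let $\Sym$ be the space of real symmetric $n\times n$ matrices, with inner product $\<A,B\>=\tr(AB)$ and dimension $N=n(n+1)/2$. We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ for norms of quantum states. The letters $G,G',G'',Y$ denote standard Gaussian vectors in $\Sym$. A GOE matrix is one distributed as $\sqrt{2/n}\,G$.

We observe side information $u\in\R^n$ and have query access to
\begin{align}\label{eq:model}
X=\frac1n\theta\theta^{\sT}+W .
\end{align}
Here $(\theta_i,u_i)_{i\le n}$ are i.i.d.\ copies of a pair $(\Theta,U)$ with $\E\Theta^2<\infty$, and $W$ is an independent GOE matrix.

\subsection{Quantum first order methods (QFOM)}

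Let $\cH$ be a separable Hilbert space. A \emph{query} consists of a finite set $\cA$ of at least two labels, orthogonal projections $(\Pi_a)_{a\in\cA}$ that sum to the identity, and matrices $M(a)\in\Sym$. It acts by the unitary
\begin{align*}
O(X)=\sum_{a\in\cA}e^{\ii\<M(a),X\>}\,\Pi_a .
\end{align*}
Thus a register of $\log_2|\cA|$ qubits selects a linear functional of $X$, and the value is returned as a phase. A QFOM with $t$ rounds prepares the state
\begin{align}\label{eq:qfom}
\psi(X)=V_t\,O_t(X)\cdots V_1\,O_1(X)\,\psi_0 ,
\end{align}
where $\psi_0$ is a unit vector, the $V_j$ are unitaries and the $O_j$ are queries. It then measures the state to produce its output. All of these objects, including the measurement, may depend on $n$ and $u$, but not on $X$. Intermediate measurements and randomness are covered by deferring them to the end.

The \emph{size} of the method is $\sum_j\log_2|\cA_j|$, and its \emph{scale} is $\max_{j,a}|M_j(a)|$. Bounds on these quantities are understood to be uniform in $u$. Each of the following examples has polynomial scale.
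\begin{itemize}
\item \emph{Matrix-vector products.} Consider the map $|v\>|y\>\mapsto|v\>|y+Xv\>$. The coordinates of $v$ have $O(\log n)$ bits. Each coordinate of $y$ lives on a circle of polynomial length, with polynomially many Fourier modes. The map multiplies the mode $w$ by $e^{-\ii\<w,Xv\>}$, so it is a query of size $O(n\log n)$. With high probability, it returns $Xv$ to any prescribed inverse polynomial accuracy.
\item \emph{Entry queries.} In the same way, $|i,j\>|y\>\mapsto|i,j\>|y+X_{ij}\>$ is a query of size $O(\log n)$.
\item \emph{QAOA.} The cost layer $|x\>\mapsto e^{\ii\tau\<x,Xx\>}|x\>$, with $x\in\{\pm1\}^n$ and polynomially bounded $\tau$, is a query of size $n$. The mixing layers are among the $V_j$.
\end{itemize}

\subsection{Main result for rank-one matrix estimation}

For $Z\sim\normal(0,1)$ independent of $(\Theta,U)$, define
\begin{align*}
\mmse(\gamma)=\E\big\{(\Theta-\E[\Theta\mid\gamma\Theta+Z,U])^2\big\},\qquad F(s)=\E\Theta^2-\mmse(\sqrt s).
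\end{align*}
The state evolution sequence and its first stable fixed point are given by
\begin{align*}
\gamma_0=0,\qquad\gamma_{t+1}^2=F(\gamma_t^2),\qquad\gamma_*^2=\inf\{s>0:\ F(s)<s\}.
\end{align*}
We write $\pliminf Z_n\ge z$ if $\P(Z_n\le z-\eta)\to0$ for every $\eta>0$.

\begin{theorem}\label{thm:main}
In the model \eqref{eq:model}, let $\hat\theta\in\R^n$ be the output of a QFOM of size $o(n^2)$.
\begin{enumerate}
\item[$(a)$] If the method has a fixed number $t$ of rounds, then
\begin{align*}
\pliminf_{n\to\infty}\frac1n|\hat\theta-\theta|^2\ge\mmse(\gamma_t).
\end{align*}
\item[$(b)$] If the method has any number of rounds and scale at most $e^{o(n)}$, then
\begin{align*}
\pliminf_{n\to\infty}\frac1n|\hat\theta-\theta|^2\ge\mmse(\gamma_*).
\end{align*}
\end{enumerate}
\end{theorem}

\begin{remark}
A uniformly Lipschitz GFOM with $t$ iterations is insensitive to inverse polynomial errors in its products. It is therefore simulated by a QFOM with $t$ rounds and size $O(n\log n)$, and part $(a)$ contains the lower bound of \cite[Theorem 1]{MW22} for GOE noise. For sub-Gaussian $(\Theta,U)$, that theorem also states that a GFOM attains $\mmse(\gamma_t)$. Part $(a)$ is thus sharp.
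\end{remark}

\begin{remark}
Let $\gamma_\infty=\lim_t\gamma_t$. If this fixed point is stable, for instance if $F'(\gamma_\infty^2)<1$, then $\gamma_*=\gamma_\infty$ and part $(b)$ is sharp as well. Arguing along subsequences, we then obtain the bound $\mmse(\gamma_{t_n})-o_P(1)$ for any number $t_n$ of rounds. If instead $\E[\Theta\mid U]=0$ and $F'(0)>1$, then $\gamma_\infty=0<\gamma_*$. This is the regime in which AMP needs a spectral initialization \cite{MV21}. The theorem also applies to $-\hat\theta$, so it bounds the error up to a global sign.
\end{remark}

\begin{remark}
A method of size $O(n^2\log n)$ can read all of $X$, through $n$ products or $N$ entry queries. It can then compute the posterior mean. The size condition is therefore optimal up to a logarithm whenever the Bayes error is below $\mmse(\gamma_*)$.
\end{remark}

\begin{remark}
Montanari and Wu also treat separable GFOMs with non-Gaussian noise. Theorem \ref{thm:main} does not cover such noise, and it is false there. Suppose that $W_{ij}=\pm n^{-1/2}$ and that $\Theta$ is Bernoulli. Query the phase $2\pi\sqrt n\<w,X\mathbf 1\>$ on the uniform superposition of $w\in\{0,\dots,n\}^n$. The noise contributes a multiple of $2\pi$. The $i$-th register acquires the phase $2\pi w_i\theta_i\<\theta,\mathbf 1\>/\sqrt n$, which reveals $\theta_i$ with high probability.
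\end{remark}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Throughout, $n$ is large, and $c,C$ are positive constants that do not depend on $n$ or on the method. We use two standard Gaussian inequalities. For $x\ge0$ and any closed $\cK\subseteq\Sym$ with $\P(G\in\cK)\ge1/2$,
\begin{align}\label{eq:gauss}
\P(\dist(G,\cK)>x)\le e^{-x^2/2},\qquad\P(\|G\|_\op>\sqrt{2n}+x)\le2e^{-x^2/2}.
\end{align}
We also use the Hanson--Wright inequality \cite{RV13}. If $\xi$ has independent centered coordinates bounded by $L$, then
\begin{align}\label{eq:HW}
\P\big(|\<\xi,A\xi\>-\E\<\xi,A\xi\>|>x\big)\le2\exp\Big(-c\min\Big\{\frac{x^2}{L^4|A|^2},\frac{x}{L^2\|A\|_\op}\Big\}\Big).
\end{align}

\subsection{The data can be reduced to a Gaussian channel and a centered spike}\label{sec:reduction}

Fix $L\ge1$, $\kappa\in(0,1)$, $\eps\ge0$, $\vartheta>0$ and a depth $k\ge1$. None of them depends on $n$.

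We first reveal the large coordinates. Let $U_L=(U,\Theta\mathbf 1_{|\Theta|>L})$, and define $F_L$ like $F$, with $U_L$ in place of $U$. Given $U_L$, the variable $\Theta$ is either known or lies in $[-L,L]$. Using the estimator for the second case in both cases shows that
\begin{align*}
0\le F_L-F\le4\,\E\{\Theta^2\mathbf 1_{|\Theta|>L}\}.
\end{align*}
Hence $F_L\to F$ uniformly. The formula for the derivative of the minimum mean square error \cite{GWSV11}, applied conditionally on $U_L$, shows that $F_L$ is $C^1$, with
\begin{align}\label{eq:deriv}
F_L'(s)=\E\big\{\Var(\Theta\mid\sqrt s\,\Theta+Z,U_L)^2\big\}.
\end{align}

Define a non-decreasing sequence by $s_0=\eps$ and $s_{j+1}=\eps+F_L(s_j)/\kappa$. Set $\alpha_j=\sqrt{\kappa(s_j-s_{j-1})}$, so that $\sum_{l\le j}\alpha_l^2=F_L(s_{j-1})$. With independent vectors $g_j\sim\normal(0,I_n)$, let
\begin{align*}
z_0=\sqrt\eps\,\theta+g_0,\qquad z_j=\alpha_j\theta+\sqrt\kappa\,g_j\quad(j\ge1).
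\end{align*}
Let $\cG_j$ denote the data $(u_i,\theta_i\mathbf 1_{|\theta_i|>L})_{i\le n},z_0,\dots,z_j$, and let $m_j=\E[\theta\mid\cG_j]$. These data amount to a Gaussian channel with signal-to-noise ratio $s_j$ on each coordinate. Given $\cG_j$, the coordinates of $\theta-m_j$ are independent, centered and bounded by $2L$, with variances at most $L^2$. By the law of large numbers, in probability,
\begin{align}\label{eq:lln}
\frac{|m_j|^2}n\to F_L(s_j),\qquad\frac{|\theta-m_j|^2}n\to\E\Theta^2-F_L(s_j),\qquad\frac{|m_j-m_{j-1}|^2}n\to\alpha_{j+1}^2 .
\end{align}

Choose orthonormal vectors $q_1,q_2,\dots$ by the Gram--Schmidt procedure. We require that $q_j$ be a function of $\cG_{j-1}$, that $m_{j-1}\in\mathrm{span}(q_1,\dots,q_j)$, and that $\<q_j,m_{j-1}\>\ge0$. Let $P_j$ be the projection onto this span, and let $P_j^\perp=I-P_j$. With fresh independent GOE matrices $W'$ and $W_2$, define
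\begin{align}
W_1&=\frac1{\sqrt n}\sum_{j=1}^k\Big(P_j^\perp g_jq_j^{\sT}+q_jg_j^{\sT}P_j^\perp+\sqrt2\<g_j,q_j\>q_jq_j^{\sT}\Big)+P_k^\perp W'P_k^\perp,\label{eq:W1}\\
X_\vartheta&=\frac1n\theta\theta^{\sT}+\sqrt\kappa\,W_1+\sqrt\vartheta\,W_2.\nonumber
\end{align}
Finally, let $b=\sqrt n\sum_{j\le k}\alpha_jq_j$ and $\zeta=\theta-b$, and set
\begin{align}\label{eq:tildeX}
\tilde X_\vartheta=K+\frac1n\zeta\zeta^{\sT}+\sqrt\kappa\,P_k^\perp W'P_k^\perp+\sqrt\vartheta\,W_2,\qquad
K=\frac1{\sqrt n}\sum_{j=1}^k(z_jq_j^{\sT}+q_jz_j^{\sT})-\frac1nbb^{\sT}.
\end{align}
The matrix $K$ is a function of $\cG_k$.

We will compare matrices that contain the same term $\sqrt\vartheta\,W_2$. Let $X'$ and $X''$ be two such matrices, whose remaining terms are independent of $W_2$. Condition on everything except $W_2$. Their likelihood ratio then has second moment $\exp(n|X'-X''|^2/(2\vartheta))$. Let $\cE$ be an event involving $\theta$, $\cG_k$ and the output of a randomized procedure applied to the matrix. By Cauchy--Schwarz, for every $B>0$,
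\begin{align}\label{eq:shift}
\P_{X'}(\cE)\le\P\big(n|X'-X''|^2>B\big)+e^{B/(4\vartheta)}\,\P_{X''}(\cE)^{1/2}.
\end{align}

\begin{lemma}\label{lem:reduction}
The following hold.
\begin{enumerate}
\item[$(i)$] The triple $(\theta,u,X_{1-\kappa})$ follows the model \eqref{eq:model}. The law of $(\theta,\cG_j,X_\vartheta)$ is the same for all depths $k\ge j$.
\item[$(ii)$] $|b-m_{k-1}|^2/n\to0$ in probability.
\item[$(iii)$] The laws of $(\theta,\cG_k,X_\vartheta)$ and $(\theta,\cG_k,\tilde X_\vartheta)$ are mutually contiguous.
\end{enumerate}
\end{lemma}

\begin{proof}
$(i)$ Remove the first $j$ summands from \eqref{eq:W1}. We claim that, given $(\theta,\cG_j)$, the rest is distributed as $P_j^\perp WP_j^\perp$ for a GOE matrix $W$. This is clear for $j=k$. Suppose it holds for $j$, and condition on $(\theta,\cG_{j-1})$. Then $P_j$ is fixed, $g_j$ is standard Gaussian, and the rest is independent of $g_j$. The $j$-th summand supplies the row and column of a GOE matrix in the direction $q_j$. The claim therefore holds for $j-1$. Both statements in $(i)$ follow.

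$(ii)$ Let $a_j=\<\theta,q_j\>/\sqrt n$. The vector $P_j\theta-m_{j-1}=P_j(\theta-m_{j-1})$ has second moment at most $jL^2$. By \eqref{eq:lln}, $\sum_{l\le j}a_l^2\to\sum_{l\le j}\alpha_l^2$ for each $j$. Also $a_j=\<m_{j-1},q_j\>/\sqrt n+o_P(1)\ge-o_P(1)$. Hence $a_j\to\alpha_j$, so $|b-P_k\theta|^2/n\to0$. This proves $(ii)$.

$(iii)$ Substituting $z_j=\alpha_j\theta+\sqrt\kappa\,g_j$ into \eqref{eq:tildeX} gives
\begin{align*}
\tilde X_\vartheta-X_\vartheta=\sqrt{\frac\kappa n}\sum_{j=1}^k\Big(P_jg_jq_j^{\sT}+q_jg_j^{\sT}P_j-\sqrt2\<g_j,q_j\>q_jq_j^{\sT}\Big).
\end{align*}
Since $\E|P_jg_j|^2=j$, the variable $n|\tilde X_\vartheta-X_\vartheta|^2$ is tight. Apply \eqref{eq:shift} in both directions.
\end{proof}

We record one more fact for later use. Let $x$ be the unit vector in the direction of $\hat\theta-m_j$, with $x=0$ if this difference vanishes. Then
\begin{align}\label{eq:overlap}
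|\hat\theta-\theta|^2\ge|\theta-m_j|^2-\<\theta-m_j,x\>^2 .
\end{align}

\subsection{Any QFOM leaves a nearly Gaussian record in the noise}\label{sec:record}

Fix $u$ and a QFOM. By conjugating the projections and the final measurement, we may take all $V_j$ in \eqref{eq:qfom} to be the identity. Summing over paths $a=(a_1,\dots,a_t)$ of labels gives
\begin{align*}
\psi(X)=\sum_ae^{\ii\<M(a),X\>}\psi_a,\qquad M(a)=\sum_jM_j(a_j),\qquad\psi_a=\Pi_{t,a_t}\cdots\Pi_{1,a_1}\psi_0 .
\end{align*}
Fix $\sigma>0$ and put $\mu_a=2\sigma M(a)$. Let $\cN\subset\Sym$ be a finite set that has a point within distance $1$ of each $\mu_a$. Let $Q\ge n$ be such that $|\cN|$ and the number of paths are both at most $e^Q$.

We need an estimator $\hat\mu(p)$ of $\mu_a$ from a noisy observation $p\in\Sym$. Take a $C^1$, $1$-Lipschitz function on $\R$ that is bounded by $3\sqrt n$ and equals the identity on $[-2\sqrt n,2\sqrt n]$. Let $\clip:\Sym\to\Sym$ apply it to the eigenvalues. This map is $C^1$, and it is $1$-Lipschitz in Frobenius norm \cite{Bha97}. Define
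\begin{align*}
\bar\mu(p)=\frac{\sum_{\nu\in\cN}\nu\,e^{-|p-\nu|^2/2}}{\sum_{\nu\in\cN}e^{-|p-\nu|^2/2}},\qquad r(p)=\clip(p-\bar\mu(p)),\qquad\hat\mu(p)=p-r(p).
\end{align*}
The Jacobian of $\bar\mu$ is a covariance matrix, so
\begin{align}\label{eq:r}
\|r(p)\|_\op\le3\sqrt n,\qquad\mathrm{Lip}(r)\le1+\max_{\nu\in\cN}|\nu|^2 .
\end{align}

Let $\phi$ be the square root of the standard Gaussian density on $\Sym$. We use the unitary Fourier transform with kernel $(4\pi)^{-N/2}e^{-\ii\<p,g\>/2}$, which fixes $\phi$. For $X\in\Sym$, take the Fourier transform of $g\mapsto\phi(g)\psi(X+\sigma g)$ and multiply it by the phase $e^{-\ii\<\hat\mu(p),X\>/(2\sigma)}$. The result is a unit vector $\Phi(X)\in L^2(\Sym;\cH)$, given by
\begin{align}\label{eq:Phi}
\Phi(X)(p)=\sum_a\exp\Big(\frac{\ii\<\mu_a-\hat\mu(p),X\>}{2\sigma}\Big)\,\phi(p-\mu_a)\,\psi_a .
\end{align}
Neither operation acts on $\cH$. Applying the final measurement to $\Phi(X)$ therefore gives the output of the method on the input $X+\sigma G$.

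The \emph{record} at an input $X_0$ is the random matrix $R=p'-\hat\mu(p)$, where $(p,p')\in\Sym^2$ has density
\begin{align}\label{eq:density}
\Big\|\sum_ae^{\ii\<M(a),X_0\>}\phi(p-\mu_a)\phi(p'-\mu_a)\psi_a\Big\|^2 .
\end{align}
Complex inner products are antilinear in the first argument.

\begin{lemma}\label{lem:record}
For every $X_0\in\Sym$, the record has the following properties.
\begin{enumerate}
\item[$(i)$] If $t\ge1$, it is the output on $X_0$ of a QFOM with $t-1$ rounds and no larger size.
\item[$(ii)$] For all $\Delta\in\Sym$,
\begin{align}
\E\big\<\Phi(X_0+\sigma G'-\sigma\Delta),\Phi(X_0+\sigma G'+\sigma\Delta)\big\>&=\E\,e^{\ii\<R,\Delta\>+|\Delta|^2/2},\label{eq:char}\\
4\sigma^2\,\E\|\partial_\Delta\Phi(X_0+\sigma G')\|^2&=\E\<R,\Delta\>^2-|\Delta|^2.\label{eq:fisher}
\end{align}
\item[$(iii)$] $\|R\|_\op\le3\sqrt n+\sqrt2\,\|G''\|_\op$ for a standard Gaussian $G''$.
\item[$(iv)$] If $\cK$ is closed, $\P(G\in\cK)\ge1/2$ and $x\ge3\sqrt Q$, then $\P(\dist(R,\cK)>13x)\le3e^{-x^2/6}$.
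\end{enumerate}
\end{lemma}

\begin{proof}
$(i)$ The vector in \eqref{eq:density} is the Fourier transform of $\phi(g)\phi(g')\psi(X_0+\sigma g+\sigma g')$ in both variables. In particular, \eqref{eq:density} is a probability density. This state can be prepared with two extra registers, because
\begin{align*}
O_j(X_0+\sigma g+\sigma g')=O_j(X_0)\,O_j(\sigma g+\sigma g')
\end{align*}
and the second factor does not involve $X_0$. The last operator $O_t(X_0)$ acts on $\cH$ alone. Omitting it does not change the law of $(p,p')$.

$(ii)$ Let $\Lambda(g')=\phi(g')\Phi(X_0+\sigma g')$. Its Fourier transform in $g'$, evaluated at $(p,R)$, is
\begin{align}\label{eq:amp}
\sum_a\exp\Big(\frac{\ii\<\mu_a-\hat\mu(p),X_0\>}{2\sigma}\Big)\phi(p-\mu_a)\,\phi(R+\hat\mu(p)-\mu_a)\,\psi_a .
\end{align}
The squared norm of this vector is the joint density of $(p,R)$. We have $\phi(g'-\Delta)\phi(g'+\Delta)=e^{-|\Delta|^2/2}\phi(g')^2$. The left side of \eqref{eq:char} thus equals $e^{|\Delta|^2/2}\int\<\Lambda(g'-\Delta),\Lambda(g'+\Delta)\>\dd g'$, and Plancherel's theorem gives \eqref{eq:char}. Expanding its real part to second order in $\Delta$ gives \eqref{eq:fisher}, since $\|\Phi\|=1$.

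$(iii)$ We have $\phi(p-\mu_a)\phi(p'-\mu_a)=\phi((p'-p)/\sqrt2)\,\phi((p+p'-2\mu_a)/\sqrt2)$. The first factor does not depend on $a$, so $G''=(p'-p)/\sqrt2$ is standard Gaussian. Now use $R=\sqrt2\,G''+r(p)$ and \eqref{eq:r}.

$(iv)$ Let $D_a=\mu_a-\hat\mu(\mu_a+G)$. We first show that
\begin{align}\label{eq:Da}
\P(|D_a|>12x)\le2e^{Q-x^2/2}.
\end{align}
Take $\nu\in\cN$ within distance $1$ of $\mu_a$, and let $p=\mu_a+G$. Outside an event of probability $e^{Q-x^2/2}$, we have $\<p-\nu,\nu'-\nu\>\le2x|\nu'-\nu|$ for all $\nu'\in\cN$. A point with $|\nu'-\nu|\ge8x$ then has weight at most $e^{-|\nu'-\nu|^2/4}$ in the average $\bar\mu(p)$. Hence
\begin{align*}
|\bar\mu(p)-\mu_a|\le1+8x+8x\,e^{Q-16x^2}\le10x .
\end{align*}
The map $G\mapsto|\clip(G)-G|$ is $2$-Lipschitz and vanishes when $\|G\|_\op\le2\sqrt n$. By \eqref{eq:gauss}, it exceeds $2x$ with probability at most $e^{-x^2/2}$. Since $D_a=\clip(G+\mu_a-\bar\mu(p))-G$, we obtain \eqref{eq:Da}.

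Now apply the triangle inequality in $L^2$ to \eqref{eq:amp}, using $\|\psi_a\|\le1$. This gives
\begin{align*}
\P(\dist(R,\cK)>13x)\le e^{2Q}\max_a\P\big(\dist(G'+D_a,\cK)>13x\big)\le3e^{3Q-x^2/2}\le3e^{-x^2/6}.
\end{align*}
This completes the proof.
\end{proof}

\subsection{Optimal error after a bounded number of rounds}

In this subsection $\eps=0$. The next proposition says that $j$ rounds reveal almost nothing about $\theta$ beyond $\cG_j$.

\begin{proposition}\label{prop:rounds}
Fix $j\ge0$ and $\vartheta,c>0$. Let $\omega$ be the output on $X_\vartheta$ of a QFOM with $j$ rounds and size $o(n^2)$. Let $\cE(w)\subseteq\R^n$ be sets determined by $w$ and $\cG_j$, such that $\P(\theta\in\cE(w)\mid\cG_j)\le2e^{-cn}$ for every fixed $w$. Then $\P(\theta\in\cE(\omega))\to0$.
\end{proposition}

\begin{proof}
We argue by induction on $j$, for all $\vartheta$ at once. For $j=0$, the output is independent of $\theta$ given $\cG_0$.

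Let $j\ge1$ and take depth $k=j$. By Lemma \ref{lem:reduction}$(iii)$, we may run the method on $\tilde X_\vartheta$. Realize this matrix as $X_0+\sigma G'+\sigma G$, with $X_0=\tilde X_{\vartheta/2}$ and $\sigma^2=\vartheta/(2n)$. We apply Section \ref{sec:record} with $\cN=\{\mu_a\}$ and with $Q$ equal to the size plus $n$. Let $\cT$ be the event $|b-m_{j-1}|^2\le n$. It is determined by $\cG_{j-1}$, its probability tends to one, and it implies $|\zeta|\le C\sqrt n$.

\medskip\noindent\emph{Step 1: the state is insensitive to most coordinates.}
The derivative of $X_0$ in $\theta_i$, for fixed $(\cG_j,W',W_2)$, is $\Delta_i=(e_i\zeta^{\sT}+\zeta e_i^{\sT})/n$. Let $J_i=\E_{G'}\|\partial_{\Delta_i}\Phi(X_0+\sigma G')\|^2$. Let $R$ be the record at $X_0$, and put
\begin{align*}
\Gamma=R^2-\frac{n+1}2I,\qquad\bar\Gamma=\E[\Gamma\mid X_0,u].
\end{align*}
We have $\sum_i\<R,\Delta_i\>^2=4|R\zeta|^2/n^2$ and $\sum_i|\Delta_i|^2=2(n+1)|\zeta|^2/n^2$. Thus \eqref{eq:fisher} gives
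\begin{align}\label{eq:sumJ}
\sum_{i=1}^nJ_i=\frac2{\vartheta n}\<\zeta,\bar\Gamma\zeta\>.
\end{align}
The same computation applies to any vector in place of $\zeta$, so $\bar\Gamma\succeq0$. Apply Lemma \ref{lem:record}$(iv)$ to the ball of radius $\sqrt N$ and integrate the tail. Uniformly in $(X_0,u)$, this gives
\begin{align*}
\tr\bar\Gamma=\E[|R|^2\mid X_0,u]-N\le C(n\sqrt Q+Q)=o(n^2).
\end{align*}

Let $v_i=\Var(\theta_i\mid\cG_{j-1})$, and define
\begin{align*}
\Xi=\frac{|\<\zeta,\Gamma\zeta\>-\sum_iv_i\Gamma_{ii}|}{n\|\Gamma\|_\op}.
\end{align*}
We claim that $\Xi\to0$ in probability. By Lemma \ref{lem:reduction}, we may replace $\zeta$ by $\theta-m_{j-1}$ and $X_0$ by $X_{\vartheta/2}$. For fixed $\Gamma$ and $\eta>0$, the event $\Xi>\eta$ then has exponentially small probability given $\cG_{j-1}$, by \eqref{eq:HW}. By Lemma \ref{lem:record}$(i)$, $\Gamma$ is the output of a method with $j-1$ rounds. The claim thus follows from the induction hypothesis.

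The variable $\Xi$ is bounded on $\cT$, and $\E\|\Gamma\|_\op^2\le Cn^2$ by Lemma \ref{lem:record}$(iii)$. By Cauchy--Schwarz,
\begin{align*}
\E\{\mathbf 1_\cT\<\zeta,\bar\Gamma\zeta\>\}\le L^2\,\E\tr\bar\Gamma+Cn^2\,\E\{\mathbf 1_\cT\Xi^2\}^{1/2}=o(n^2).
\end{align*}
Hence \eqref{eq:sumJ} gives $\E\{\mathbf 1_\cT\sum_iJ_i\}=o(n)$.

\medskip\noindent\emph{Step 2: the output carries $o(n)$ information.}
Condition on $(\cG_j,W',W_2)$, and suppose that $\cT$ holds. Let $\nu_\theta$ be the law of $\omega$ given $\theta$. Let $\theta^{(i)}=\theta+he_i$ be obtained by resampling the $i$-th coordinate, so that $|h|\le2L$. This changes $X_0$ by $h\Delta_i+h^2e_ie_i^{\sT}/n$. The two terms have norms at most $C\sigma$ and $C\sigma/\sqrt n$.

Because of the noise $\sigma G'$, the ratio $\ell=\dd\nu_\theta/\dd\nu_{\theta^{(i)}}$ has second moment at most $C$ under $\nu_{\theta^{(i)}}$. Measuring two unit vectors gives laws whose total variation distance is at most the distance between the vectors. Therefore
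\begin{align*}
\mathrm{TV}(\nu_\theta,\nu_{\theta^{(i)}})\le\frac C{\sqrt n}+\int_0^1\E_{G'}\|\partial_{h\Delta_i}\Phi(X_0+yh\Delta_i+\sigma G')\|\,\dd y\le\frac C{\sqrt n}+C\sqrt{J_i}.
\end{align*}
The last step removes the bounded shift of $G'$ by Cauchy--Schwarz.

For every $B\ge1$, we have $\ell\log\ell-\ell+1\le B|\ell-1|+Be^{-B}\ell^2$. Hence
\begin{align*}
\mathrm{KL}(\nu_\theta\|\nu_{\theta^{(i)}})\le2B\,\mathrm{TV}(\nu_\theta,\nu_{\theta^{(i)}})+CBe^{-B}.
\end{align*}
The coordinates of $\theta$ are independent under our conditioning. The conditional mutual information $\mathsf I$ between $\theta$ and $\omega$ thus satisfies
\begin{align*}
\mathsf I\le\sum_{i=1}^nI(\theta_i;\omega\mid\theta_{-i})\le\sum_{i=1}^n\E\,\mathrm{KL}(\nu_\theta\|\nu_{\theta^{(i)}}).
\end{align*}
Using Step 1 and then letting $B\to\infty$, we obtain $\E\{\mathbf 1_\cT\mathsf I\}=o(n)$. By the data processing inequality, the conditional probability that $\theta\in\cE(\omega)$ is at most $(\mathsf I+\log2)/(cn-\log2)$. This completes the induction.
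\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}$(a)$]
Take $\vartheta=1-\kappa$, and let $x$ be as in \eqref{eq:overlap} with $j=t$. Hoeffding's inequality and Proposition \ref{prop:rounds} give $\<\theta-m_t,x\>^2/n\to0$ in probability. By \eqref{eq:overlap} and \eqref{eq:lln}, the error is at least $\E\Theta^2-F_L(s_t)-o_P(1)$. As $L\to\infty$ and $\kappa\to1$, we have $s_t\to\gamma_t^2$, and this bound tends to $\mmse(\gamma_t)$.
\end{proof}

\subsection{No QFOM of subquadratic size finds a centered subcritical spike}

The induction above cannot be iterated many times. Part $(b)$ rests on the next proposition, which has no restriction on the number of rounds.

\begin{proposition}\label{prop:centered}
Fix $L\ge1$, $w_0\in(0,1)$ and $\eta>0$. There is a constant $c=c(L,w_0,\eta)>0$ with the following property. Let $\xi\in\R^n$ have independent centered coordinates, with
\begin{align}\label{eq:subcritical}
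|\xi_i|\le L,\qquad\frac1n\sum_{i=1}^n\Var(\xi_i)^2\le w_0 .
\end{align}
Run a QFOM of size $o(n^2)$ and scale $e^{o(n)}$ on $\xi\xi^{\sT}/n+W$, and suppose that its output $x$ lies in the unit ball. Then $\P(\<\xi,x\>^2\ge\eta n)\le e^{-cn}$ for large $n$. This holds uniformly over the laws of $\xi$ and over the methods obeying given bounds on size and scale.
\end{proposition}

We state two lemmas first. Let $S=\xi\xi^{\sT}/\sqrt{2n}$, and define the Hermite polynomials $H_d$ by
\begin{align}\label{eq:hermite}
e^{\lambda\<S,Y\>-\lambda^2|S|^2/2}=\sum_{d\ge0}\lambda^dH_d(S,Y).
\end{align}
Writing $h\cdot\xi=\sum_ih_i\xi_i$, let
\begin{align*}
Z_{d,j,m}(Y,G)=\sup_{h\in\CC^n,\ |h|\le1}\big|\E_\xi\{H_d(S,Y)H_j(S,G)(h\cdot\xi)^m\}\big| .
\end{align*}

\begin{lemma}\label{lem:moments}
Assume \eqref{eq:subcritical}. There are $\rho\in(0,1)$ and $c_0,C>0$, depending only on $L$ and $w_0$, such that for independent $Y,G$ and $d+j+m\le c_0n$,
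\begin{align*}
\E Z_{d,j,m}(Y,G)\le C^{\sqrt n+j+m}\,\rho^d\,m^{m/2}\qquad(\text{with }0^0=1).
\end{align*}
\end{lemma}

\begin{lemma}\label{lem:pringsheim}
For each $\delta\in(0,1)$ there are $c,C>0$ with the following property. Let $g(z)=\sum_dg_dz^d$ be a polynomial with $|g|\le1$ on $\{z\in\CC:\dist(z,[0,1])\le\delta\}$. If $g_d\ge0$ for all $d\le D$, then $\sum_{d\le cD}g_d\le C$.
\end{lemma}

These lemmas are proved in Appendices \ref{app:moments} and \ref{app:pringsheim}.

\begin{proof}[Proof of Proposition \ref{prop:centered}]
Choose $\beta\in(\sqrt{w_0},1)$. Multiply the input by $\sqrt{n/2}/\beta$, and replace $\xi$ by $\xi/\sqrt\beta$. Condition \eqref{eq:subcritical} still holds, with new constants $L$ and $w_0<1$. The input becomes $S+Y+\sigma G'+\sigma G$, where the constant $\sigma>0$ is given by $1+2\sigma^2=\beta^{-2}$.

We run the queries in continuous time. For $s\in[j-1,j]$, consider the state
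\begin{align*}
O_j\big((s-j+1)X\big)\,O_{j-1}(X)\cdots O_1(X)\,\psi_0 .
\end{align*}
It is the state of a QFOM, whose points $\mu_a(s)$ move at speed at most $e^{o(n)}$. Let $\cN$ consist of all these points at the times of a grid in $[0,t]$. Since $t$ is at most the size, a grid with $e^{o(n)}$ times puts every $\mu_a(s)$ within distance $1$ of $\cN$. Section \ref{sec:record} then applies at all times with the same $\hat\mu$, and with $Q=o(n^2)$ equal to the size plus $n$. Call the resulting states $\Phi_s$, and define
\begin{align*}
\Psi_s(\lambda)=\Phi_s(Y+\sigma G'+\lambda S).
\end{align*}
We view $\Psi_s(\lambda)$ as a vector in the Hilbert space of square integrable functions of $(\xi,Y,G')$ with values in $L^2(\Sym;\cH)$. By \eqref{eq:Phi}, it is an entire function of $\lambda$. All estimates below are uniform in $s$, which we sometimes omit.

\medskip\noindent\emph{Step 1: Taylor coefficients of the overlap kernel.}
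Let $\mathsf k(\lambda_1,\lambda_2)=\<\Psi(\bar\lambda_1),\Psi(\lambda_2)\>$, and expand $\mathsf k(\lambda-\tau,\lambda+\tau)=\sum_{d,j}\mathsf k_{d,j}\lambda^d\tau^j$. We claim that, for some $c_1\in(0,c_0/2]$,
\begin{align}\label{eq:kernel}
|\mathsf k_{d,j}|\le e^{o(n)}\rho^dC^j\qquad\text{whenever }d+j\le c_1n .
\end{align}

For real $\lambda$ and $\tau$, apply \eqref{eq:char} with $X_0=Y+\lambda S$ and $\Delta=\tau S/\sigma$. Then remove the shift $\lambda S$ using the likelihood ratio \eqref{eq:hermite}. Comparing coefficients gives
\begin{align*}
\mathsf k_{d,j}=(\ii/\sigma)^j\,\E\{H_d(S,Y)H_j(S,R)\}.
\end{align*}
Here $R$ is the record at $Y$, and $\xi$ is independent of $(Y,R)$. The expansion under the expectation is justified by Lemma \ref{lem:record}$(iii)$.

Let $A\in\Sym$ satisfy $\|A\|_\op\le8\sqrt n$ and $|A|\le q$, where $q=39\sqrt Q=o(n)$. Let $(a_l,y_l)$ be the eigenvalues and orthonormal eigenvectors of $A/\sqrt{2n}$. Then $|a_l|\le6$ and $\sum_l|a_l|\le q$. Define $h=\sum_l\sqrt{a_l}\,Z_ly_l\in\CC^n$, with independent standard normal $Z_l$. We have
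\begin{align*}
\E_h(h\cdot\xi)^{2i}=(2i-1)!!\,\<S,A\>^i,\qquad\E|h|^{2i}\le24^i\,i!\,\E e^{|h|^2/24}\le24^i\,i!\,e^q .
\end{align*}
Also $(2i-1)!!\ge i!$, and \eqref{eq:hermite} gives $H_j(S,G+A)=\sum_{i\le j}H_{j-i}(S,G)\<S,A\>^i/i!$. Therefore, for all such $A$ and all $Y,G$,
\begin{align}\label{eq:robust}
\big|\E_\xi\{H_d(S,Y)H_j(S,G+A)\}\big|\le e^qZ^*(Y,G),\qquad Z^*=\sum_{i\le j}\frac{24^i}{i!}Z_{d,j-i,2i}.
\end{align}
Lemma \ref{lem:moments} gives $\E Z^*\le e^{o(n)}\rho^dC^j$ for $d+j\le c_0n/2$.

Given $Y$, consider the closed set
\begin{align*}
\cK=\big\{G:\ \|G\|_\op\le2\sqrt n,\ \ Z^*(Y,G)\le4\,\E_{G'}Z^*(Y,G')\big\}.
\end{align*}
Its Gaussian measure is at least $1/2$. By Lemma \ref{lem:record}$(iii)$--$(iv)$, we have $\|R\|_\op\le6\sqrt n$ and $\dist(R,\cK)\le q$ outside an event of probability $5e^{-n/6}$. In that case $R=G+A$, with $G\in\cK$ and $A$ as above. By \eqref{eq:robust}, this case contributes at most $e^{o(n)}\rho^dC^j$ to $|\mathsf k_{d,j}|$.

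On the exceptional event, we apply Cauchy's estimate to \eqref{eq:hermite} on a circle of small radius $\epsilon$. This gives
\begin{align*}
|H_d(S,Y)H_j(S,R)|\le\epsilon^{-d-j}\exp\big(\epsilon L^2\sqrt n\,(\|Y\|_\op+\|R\|_\op)+\epsilon^2L^4n\big).
\end{align*}
The $L^2$ norm of the right side is at most $\epsilon^{-d-j}e^{C\epsilon n}$. Fix $\epsilon$ small. By Cauchy--Schwarz, the exceptional event contributes at most $\sigma^{-j}\epsilon^{-d-j}e^{-n/20}$. This is at most $\sigma^{-j}\rho^d$ when $c_1$ is small, which proves \eqref{eq:kernel}.

\medskip\noindent\emph{Step 2: analytic continuation.}
Let $\tilde{\mathsf k}$ be the Taylor polynomial of $\mathsf k$ of total degree $\lfloor c_1n\rfloor$. Fix a small constant $\delta>0$, with $1+2\delta\le1/\rho$. By \eqref{eq:kernel},
\begin{align}\label{eq:ktilde}
|\tilde{\mathsf k}(\lambda-\tau,\lambda+\tau)|\le e^{o(n)}\qquad\text{for }|\lambda|\le1+2\delta,\ |\tau|\le2\delta .
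\end{align}

Choose a real polynomial $\chi(z)=\sum_{l\ge1}\chi_lz^l$ that maps the closed unit disc into the $\delta$-neighborhood of $[0,1]$, with $\chi(z_*)=1$ for some $z_*\in(0,1)$. To obtain it, take the Riemann map onto this neighborhood that fixes $0$ and has positive derivative there. Rescale its argument slightly, and truncate its Taylor series. Neither $\chi$ nor $z_*$ depends on $n$.

Expand $\Psi_s(\chi(z))=\sum_dz^d\,\Upsilon_{s,d}$, and consider the polynomial
\begin{align*}
g(z)=\frac1{2\pi}\int_0^{2\pi}\tilde{\mathsf k}\big(\chi(ze^{-\ii\alpha}),\chi(ze^{\ii\alpha})\big)\,\dd\alpha .
\end{align*}
For $z\in[0,1]$, the two arguments are complex conjugates. Their half-sum has modulus at most $1+\delta$, and their half-difference has modulus at most $\delta$. By uniform continuity and \eqref{eq:ktilde}, $|g|\le e^{o(n)}$ on a complex neighborhood of $[0,1]$ that does not depend on $n$.

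With $\mathsf k$ in place of $\tilde{\mathsf k}$, the integral equals $\sum_dz^{2d}\|\Upsilon_{s,d}\|^2$. Since $\chi(0)=0$, this series agrees with $g$ up to order $\lfloor c_1n\rfloor$. Lemma \ref{lem:pringsheim} gives a constant $c_2\in(0,c_1]$ such that
\begin{align}\label{eq:coeff}
\sum_{d\le D}\|\Upsilon_{s,d}\|\le e^{o(n)},\qquad D=\lfloor c_2n\rfloor .
\end{align}

\medskip\noindent\emph{Step 3: the truncated series follows the algorithm.}
Let $\tilde\Psi_s=\sum_{d\le D}z_*^d\,\Upsilon_{s,d}$. We claim that
\begin{align}\label{eq:follow}
\|\Psi_s(1)-\tilde\Psi_s\|\le e^{o(n)}z_*^D\qquad\text{for all }s\in[0,t].
\end{align}

We begin with $s=0$, where there is a single path and $\mu_a=0$. By \eqref{eq:Phi},
\begin{align*}
\|\Psi_0(\lambda)\|^2=\E\,e^{\<\xi,A\xi\>},\qquad A=\frac{\mathrm{Im}(\lambda)\,\hat\mu(G)}{\sigma\sqrt{2n}},
\end{align*}
with $G$ independent of $\xi$. Let $|\mathrm{Im}(\lambda)|\le\delta$, and let $A_+$ be the positive part of $A$. We always have $\|\hat\mu(G)\|_\op\le\|G\|_\op+3\sqrt n$. By \eqref{eq:gauss} and \eqref{eq:Da}, we have $\|A\|_\op\le C\delta$ and $\tr A_+\le C\sqrt Q$ outside an event of probability $4e^{-n/6}$. For such $A$ and small $\delta$, take $h\sim\normal(0,A_+)$. Hoeffding's lemma gives
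\begin{align*}
\E_\xi e^{\<\xi,A\xi\>}\le\E_h\E_\xi e^{\sqrt2\<h,\xi\>}\le\E_he^{L^2|h|^2}\le e^{2L^2\tr A_+}=e^{o(n)}.
\end{align*}
By Cauchy--Schwarz, the exceptional event contributes at most $Ce^{C\delta n-n/12}$, which is bounded for small $\delta$. Hence $\|\Psi_0(\chi(z))\|\le e^{o(n)}$ on the unit disc. Cauchy's estimate bounds all coefficients $\Upsilon_{0,d}$, and \eqref{eq:follow} follows at $s=0$.

Now let $s\in(j-1,j)$. On the range of $\Pi_{j,a_j}$, all the points $\mu_a(s)$ move with the same velocity $\dot\mu=2\sigma M_j(a_j)$. Differentiating \eqref{eq:Phi} and using $\hat\mu(p)=p-r(p)$, we find that on this range
\begin{align*}
\partial_s\Phi_s(X)=-\<\dot\mu,\nabla_p\>\Phi_s(X)+\frac\ii{2\sigma}\<\partial_{\dot\mu}r(p),X\>\,\Phi_s(X).
\end{align*}
Thus $\partial_s\Psi_s(\lambda)=(\mathsf A+\lambda\mathsf B)\Psi_s(\lambda)$, where $\mathsf A$ and $\mathsf B$ do not depend on $\lambda$. The operator $\mathsf B$ multiplies by $\ii\<\partial_{\dot\mu}r(p),S\>/(2\sigma)$, so $\|\mathsf B\|\le e^{o(n)}$ by \eqref{eq:r}. The vectors considered here are $C^1$ in $p$, with Gaussian decay. Both operators are skew-symmetric on such vectors.

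Comparing coefficients of $z$ gives $\partial_s\Upsilon_{s,d}=\mathsf A\Upsilon_{s,d}+\mathsf B\sum_{l\le d}\chi_l\Upsilon_{s,d-l}$. Since $\chi(z_*)=1$, it follows that
\begin{align*}
\partial_s\tilde\Psi_s-(\mathsf A+\mathsf B)\tilde\Psi_s=-\mathsf B\sum_{d\le D}\ \sum_{l>D-d}\chi_l\,z_*^{d+l}\,\Upsilon_{s,d}.
\end{align*}
By \eqref{eq:coeff}, the right side has norm at most $e^{o(n)}z_*^D$. The vector $\Psi_s(1)$ solves the same equation with right side zero. By skew-symmetry, $\|\Psi_s(1)-\tilde\Psi_s\|$ grows at rate at most $e^{o(n)}z_*^D$. Both vectors are continuous in $s$, and $t\le n^2$. This proves \eqref{eq:follow}.

\medskip\noindent\emph{Step 4: the overlap.}
Let $m\le c_0n/2$ be even. Let $\mathsf T=\int\<\xi,x\>^m\,\mathsf E(\dd x)$, where $\mathsf E$ is the final measurement. Then $\|\mathsf T\|\le(L^2n)^{m/2}$. For real $\lambda$, the function $f(\lambda)=\<\Psi_t(\lambda),\mathsf T\Psi_t(\lambda)\>$ equals $\E\<\xi,x\>^m$ when the spike is $\lambda S$.

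By \eqref{eq:hermite}, its Taylor coefficients are $f_d=\E\{H_d(S,Y)\<\xi,x\>^m\}$. Here $x$ is the output without a spike, so $(Y,x)$ is independent of $\xi$. Hence $|f_d|\le\E Z_{d,0,m}$. By Lemma \ref{lem:moments}, the polynomial $f_{\le D}(\lambda)=\sum_{d\le D}f_d\lambda^d$ is bounded by $e^{o(n)}(Cm)^{m/2}$ for $|\lambda|\le1/\rho$. The polynomial
\begin{align*}
\sum_{d,d'\le D}z^{d+d'}\<\Upsilon_{t,d},\mathsf T\Upsilon_{t,d'}\>-f_{\le D}(\chi(z))
\end{align*}
vanishes to order $D+1$ at $0$. By \eqref{eq:coeff}, it is bounded by $e^{o(n)}(Cn)^{m/2}$ on the unit disc. Applying the Schwarz lemma at $z_*$, and then \eqref{eq:follow}, we obtain
\begin{align*}
f(1)\le e^{o(n)}\big[(Cm)^{m/2}+(Cn)^{m/2}z_*^D\big].
\end{align*}
Markov's inequality now gives
\begin{align*}
\P(\<\xi,x\>^2\ge\eta n)\le e^{o(n)}\Big[\Big(\frac{Cm}{\eta n}\Big)^{m/2}+\Big(\frac C\eta\Big)^{m/2}z_*^D\Big].
\end{align*}
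Take $m=2\lfloor c_3n\rfloor$, with $c_3>0$ small in terms of $L$, $w_0$ and $\eta$. Both terms are then exponentially small.
\end{proof}

\subsection{Optimal error after any number of rounds}

\begin{proof}[Proof of Theorem \ref{thm:main}$(b)$]
Fix $\eta>0$. Choose $s'$ with $F(s')<s'$ and $\mmse(\sqrt{s'})\ge\mmse(\gamma_*)-\eta$. Choose $L$ and $\kappa$ such that $F_L\le F+\eta$ and $F_L(s')<\kappa s'$, and let $\vartheta=1-\kappa$. By Sard's theorem, we can choose $\eps\in(0,s'-F_L(s')/\kappa)$ to be a regular value of $s\mapsto s-F_L(s)/\kappa$.

The sequence $s_j$ converges to the first point $\bar s$ at which this function equals $\eps$, and $\bar s<s'$. The derivative there is non-negative and non-zero, so $F_L'(\bar s)<\kappa$. Fix $w_0\in(F_L'(\bar s)/\kappa,1)$.

Take a large depth $k$, and let $\xi=\theta-m_k$. Let $\cT$ be the event $\sum_i\Var(\xi_i\mid\cG_k)^2\le w_0\kappa n$. By \eqref{eq:deriv} and the law of large numbers, $\P(\cT)\to1$. Let $x$ be as in \eqref{eq:overlap} with $j=k$, and let $\cE=\cT\cap\{\<\xi,x\>^2\ge\eta n\}$. Consider the input
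\begin{align*}
X^\circ=K+P_k^\perp\Big(\frac1n\xi\xi^{\sT}+\sqrt\kappa\,W'\Big)P_k^\perp+\sqrt\vartheta\,W_2 .
\end{align*}
Given $(\cG_k,W_2)$, a QFOM on $X^\circ$ is a QFOM on $\kappa^{-1/2}\xi\xi^{\sT}/n+W'$. Its query matrices are $\sqrt\kappa\,P_k^\perp M_j(a)P_k^\perp$, and the known phases are absorbed into the $V_j$. Proposition \ref{prop:centered}, applied to $\kappa^{-1/4}\xi$, gives $\P_{X^\circ}(\cE)\le e^{-cn}$. The constant $c$ does not depend on $k$.

We have $\zeta-P_k^\perp\xi=m_k-b+P_k\xi$. By \eqref{eq:lln} and Lemma \ref{lem:reduction}$(ii)$, the norm of this vector is $(\alpha_{k+1}+o_P(1))\sqrt n$. Hence
\begin{align*}
n|\tilde X_\vartheta-X^\circ|^2\le\frac{(|\zeta|+|\xi|)^2\,|\zeta-P_k^\perp\xi|^2}n\le\big((4L+\alpha_{k+1})^2\alpha_{k+1}^2+o_P(1)\big)\,n .
\end{align*}
Since $\alpha_k\to0$, we can fix $k$ so that this is below $B=\vartheta cn$ with probability tending to one. Then \eqref{eq:shift} gives $\P_{\tilde X_\vartheta}(\cE)\le o(1)+e^{-cn/4}$. By Lemma \ref{lem:reduction}, $\P(\cE)\to0$ in the model \eqref{eq:model} as well.

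Finally, \eqref{eq:overlap} and \eqref{eq:lln} show that the error is at least $\E\Theta^2-F_L(s_k)-\eta-o_P(1)$. Since $s_k<s'$, this is at least $\mmse(\gamma_*)-3\eta-o_P(1)$. Letting $\eta\to0$ completes the proof.
\end{proof}

\appendix

\section{Proof of Lemma \ref{lem:moments}}\label{app:moments}

We bound the supremum by a high moment, as in \cite{Bar02}. We then compute that moment with replicas. The case of two replicas is the usual low-degree calculation \cite{KWB22}.

\medskip\noindent\emph{Step 1: overlaps of replicas.}
Let $\xi^1,\dots,\xi^{2p}$ be independent copies of $\xi$, and let $x=(\<\xi^a,\xi^b\>/n)_{a<b}$. Fix $w_0<w'<w<1$. We claim that, with constants $c_4\le1$ and $C$ that do not depend on $p$,
\begin{align}\label{eq:replicas}
\E|x|^k\le C^{p^2}\Big(\frac{kw}{en}\Big)^{k/2}\qquad\text{for }0\le k\le c_4n .
\end{align}

Let $B=(B_{ab})_{a<b}$ be a unit vector. The variables $T_i=\sum_{a<b}B_{ab}\xi_i^a\xi_i^b$ are independent and centered, with variances $\Var(\xi_i)^2$. By \eqref{eq:HW}, they have exponential tails, uniformly in $p$ and $B$. Thus $\log\E e^{yT_i}\le y^2\Var(\xi_i)^2/2+C|y|^3$ for small $|y|$. It follows that $\E e^{yn\<B,x\>}\le e^{ny^2w'/2}$ for $|y|\le c$.

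Now use $|T|^k\le(k/(ey))^k(e^{yT}+e^{-yT})$, with $T=n\<B,x\>$ and $y=\sqrt{k/(nw')}$. This gives $\E|\<B,x\>|^k\le2(kw'/(en))^{k/2}$. There is a net of $C^{p^2}$ unit vectors $B$ such that $|x|\le\sqrt{w/w'}\max_B|\<B,x\>|$. Summing over this net proves \eqref{eq:replicas}.

\medskip\noindent\emph{Step 2: from the supremum to a moment.}
Let $h$ be a standard complex Gaussian vector in $\CC^n$. If $f$ is a homogeneous polynomial of degree $k$, then $\E|f(h)|^2$ is $k!$ times the squared norm of its symmetric coefficient tensor. Hence $\sup_{|y|\le1}|f(y)|^2\le\E|f(h)|^2/k!$.

Apply this to the $p$-th power of the polynomial that defines $Z_{d,j,m}$. Writing $S^a=\xi^a(\xi^a)^{\sT}/\sqrt{2n}$, we obtain
\begin{align}\label{eq:Zmoment}
\E Z_{d,j,m}^{2p}\le\E\Big\{\Big|\E_Y\prod_{a}H_d(S^a,Y)\Big|\cdot\Big|\E_G\prod_aH_j(S^a,G)\Big|\cdot\frac1{(pm)!}\E_h\prod_a|h\cdot\xi^a|^m\Big\}.
\end{align}

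By \eqref{eq:hermite}, the first factor is the coefficient of $\prod_a\lambda_a^d$ in $\exp(\sum_{a<b}\lambda_a\lambda_b\<S^a,S^b\>)$. Since $\<S^a,S^b\>=nx_{ab}^2/2\ge0$, it is at most $(n|x|^2/2)^{pd}/(pd)!$. The second factor is bounded in the same way.

For the third factor, the Gram matrix of the replicas has operator norm at most $n(L^2+2|x|)$. A standard complex Gaussian vector $h'\in\CC^{2p}$ satisfies $\E|h'|^{2k}\le2^{k+2p}k!$. By the inequality of arithmetic and geometric means, the third factor is at most
\begin{align*}
4^p\Big(\frac{n(L^2+2|x|)}p\Big)^{pm}\le4^p\Big(\frac{Cn}p\Big)^{pm}\big(1+|x|^{pm}\big).
\end{align*}

\medskip\noindent\emph{Step 3: choice of $p$.}
Let $c_0=c_4/2$, $\ell=\max(d+j+m,\sqrt n)$ and $p=\lfloor c_0n/\ell\rfloor$. Then $1\le p\le\sqrt n$ and $n/p\le C\ell$. Put $b=p(d+j)$. Both $k=2b$ and $k=2b+pm$ are at most $c_4n$. For both, \eqref{eq:replicas} gives
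\begin{align*}
\E|x|^k\le C^{p^2}\Big(\frac{2bw}{en}\Big)^b\le C^{p^2}\Big(\frac{2w}n\Big)^b\,b!\,.
\end{align*}
For the second value we used $k^b\le(2b)^be^{pm/2}$ and $kw\le n$. Substituting into \eqref{eq:Zmoment} gives
\begin{align*}
\E Z_{d,j,m}^{2p}\le C^{p^2}\,w^b\binom b{pj}(C\ell)^{pm}.
\end{align*}
For any $\epsilon>0$, we have $\binom b{pj}\le(1+\epsilon)^{pd}(1+1/\epsilon)^{pj}$ and $\ell^m\le(m/\epsilon)^me^{\epsilon\ell}$. Choose $\epsilon$ such that $\rho^2:=w(1+\epsilon)e^\epsilon<1$. Taking the $2p$-th root proves the lemma. \qed

\section{Proof of Lemma \ref{lem:pringsheim}}\label{app:pringsheim}

We follow the classical proof of Pringsheim's theorem, keeping track of the truncation. Say that $r>0$ is \emph{reached} if there are $c_r\in(0,1]$ and $C_r$, independent of $g$ and $D$, such that $\sum_{d\le c_rD}g_dr^d\le C_r$. Cauchy's estimate gives $|g_d|\le\delta^{-d}$, so $\delta/2$ is reached. It suffices to show that if $r\in[\delta/2,1]$ is reached, then so is $r+\delta/4$.

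Let $f(z)=\sum_{d\le c_rD}g_dz^d$. Its coefficients are non-negative, so $|f|\le C_r$ for $|z|\le r$. Consider the convex domain
\begin{align*}
V=\{z:\ |z|<r,\ \dist(z,[0,1])<\delta\}.
\end{align*}
On $V$, the function $g-f$ is bounded by $1+C_r$, and it vanishes at $0$ to order greater than $c_rD$.

Let $y=r-\delta/4$. The closed disc of radius $\delta/8$ around $y$ lies in $V$. Apply the Schwarz lemma after a conformal map of $V$ onto the unit disc that fixes $0$. This gives $|g-f|\le(1+C_r)e^{-c'D}$ on the disc around $y$, with $c'>0$ independent of $g$ and $D$.

Put $c''=\min(c_r,c'/3)$. Cauchy's estimates for $g$ and for $g-f$ give, for $j\le c''D$,
\begin{align*}
\frac{f^{(j)}(y)}{j!}\le\delta^{-j}+(1+C_r)e^{-c'D}(8/\delta)^j\le(2+C_r)\,\delta^{-j}.
\end{align*}
By the binomial theorem and the non-negativity of the coefficients,
\begin{align*}
\sum_{d\le c''D}g_d\,(y+\delta/2)^d\le\sum_{j\le c''D}\frac{f^{(j)}(y)}{j!}(\delta/2)^j\le2(2+C_r).
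\end{align*}
Thus $y+\delta/2=r+\delta/4$ is reached. \qed

\end{document}
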